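\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\cart}{\operatorname{CART}}
\newcommand{\std}{\operatorname{opt}_{\operatorname{std}}}
\newcommand{\weak}{\operatorname{opt}_{\operatorname{weak}}}
\newcommand{\amb}{\operatorname{opt}_{\operatorname{amb},r}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A simple proof of sharp bounds on the price of bandit feedback for mistake-bounded online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Feng, Geneson, Lee, and Slettnes that a family with $k$ labels and standard mistake bound $M$ can require $(1-o(1))(M-2r)k^r\ln k$ mistakes in the $r$-input weak reinforcement model. The family is a random code, the adversary fixes its inputs in advance, and the analysis consists of two union bounds. No algebra or variance estimate is needed. The proof applies to every large $k$ and replaces $M-2r$ with $M-r$.

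We then show that $M-r$ is the correct coefficient, both in this model and in the $r$-input delayed, ambiguous reinforcement model. We also give a short proof of the exponential gap between the two models.
\end{abstract}

\section{Introduction}

We study three versions of the mistake-bound model \cite{Littlestone}. In each of them, a deterministic learner predicts the values of a hidden function from a known family $F$ of functions $X\to Y$, where $Y=\{0,\dots,k-1\}$ and $k\ge2$. An adversary supplies the inputs and the feedback, which must remain consistent with some member of $F$. In the \emph{standard model}, a round has one input, and the true label is revealed after the guess. In the \emph{$r$-input weak reinforcement model}, the learner sees $r$ inputs together and guesses their labels. It hears \textit{yes} if all of the guesses are right, and otherwise it hears \textit{no} and is charged one mistake. The case $r=1$ is the \emph{bandit model}. The \emph{$r$-input delayed, ambiguous reinforcement model} of Auer and Long \cite{AL} has the same feedback, but each guess is due before the next input is shown.

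Following \cite{FGLS}, we write $\std(F)$, $\weak(\cart_r(F))$, and $\amb(F)$ for the optimal worst-case numbers of mistakes in these three models. Here $\cart_r(F)$ consists of the maps $(x_1,\dots,x_r)\mapsto(f(x_1),\dots,f(x_r))$ with $f\in F$. We have
\begin{equation}\label{eq:chain}
\std(F)\le\weak(\cart_r(F))\le\amb(F),
\end{equation}
since a standard learner can simulate a learner for $\cart_r(F)$ on the tuples $(x,\dots,x)$, and a learner who sees $r$ inputs together can process them one at a time.

In \cite[Theorem 13]{FGLS}, Feng, Geneson, Lee, and Slettnes proved their main lower bound on the price of bandit feedback: for every $M>2r$ and infinitely many $k$, some family $F$ with $k$ labels satisfies
\begin{equation}\label{eq:old}
\std(F)=M\quad\text{and}\quad\weak(\cart_r(F))\ge(1-o(1))(M-2r)k^r\ln k.
\end{equation}
Here $r$ is fixed and $k\to\infty$. The case $r=1$ is due to Long \cite{Long}, with a correction by Geneson \cite{Geneson}. All three papers follow the same plan. They take the linear functions over a prime field and show that any large set of them is split almost evenly by some query. In \cite{Geneson,FGLS}, this takes a rank computation, a covariance calculation with several cases, Chebyshev's inequality, and a union bound. The adversary then chooses such a query in each round, and the proof tracks the number of functions that are still consistent.

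In \cite{GT}, Geneson and Tang treated $r=1$ and $M=2$. They also used linear functions and a second moment, which they computed by double counting, and they obtained the order $k\ln k$ with a gap in the leading constant. Geneson, Li, and Tang \cite{GLT} used partial orderings to reach the bandit lower bound up to constant factors. In the other direction, Geneson and Tang proved that $\amb(F)\le(1+o(1))\std(F)k^r\ln k$, repairing an upper bound of \cite{FGLS} and improving it by a factor of $r$.

In Section~\ref{sec:lower}, we prove \eqref{eq:old} without an even-splitting lemma. The adversary only needs one function to survive at the end of the game, and a random family provides one by a union bound. This removes the finite field, the second moment, the adaptive choice of inputs, and the round-by-round count. The result is also stronger: it holds for all $M>r$ and all large $k$, with $M-r$ in place of $M-2r$. Unlike the linear family, ours is not explicit. The construction joins two classical ideas, namely Gilbert's greedy choice of codewords \cite{Gilbert} and the fact that a random set meets every large combinatorial rectangle (see \cite{LLSZ} for such hitting sets). Repeating each query many times is a device from \cite{GT}.

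In Section~\ref{sec:upper}, we prove a matching upper bound by a small refinement of the weighted voting method of \cite{AL,DH,Long,GT}. As far as we know, the coefficient $M-r$ had not been determined before, even for $r=1$ and $M=2$. In Section~\ref{sec:gap}, we recover the other principal result of \cite{FGLS} on these models, that their largest ratio is $2^{r(1\pm o(1))}$ for two labels, and we extend it to $k$ labels. Section~\ref{sec:future} lists some remaining questions. None of our proofs depends on a cited result.

\section{A lower bound on $\weak(\cart_r(F))$}\label{sec:lower}

In this section, we construct the hard family. Fix $r\ge1$ and $0<\eps<\frac12$. We call $k$ \emph{large} if it exceeds a threshold that depends only on $r$ and $\eps$. For $M>r$, put
\[
K=k^r,\qquad d=M-r,\qquad \ell=\left\lfloor\frac{(1-\eps)^2}{\eps}\ln k\right\rfloor,\qquad L=d\ell.
\]

\begin{dfn}
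Let $X$ consist of $L$ disjoint \emph{blocks} of $r$ inputs, so that a function $X\to Y$ is a sequence of $L$ tuples from $Y^r$. A \emph{box} is a set of functions of the form $B_1\times\dots\times B_L$, where each $B_i\subseteq Y^r$ has at least $(1-\eps)K$ elements. Two functions \emph{clash} if they agree on at least $M$ inputs.
\end{dfn}

These two notions give the strategies for the learner and the adversary.

\begin{lem}\label{lem:strategies}
If no two members of $F$ clash, then $\std(F)\le M$. If $F$ meets every box, then $\weak(\cart_r(F))\ge L\lfloor\eps K\rfloor$.
\end{lem}

\begin{proof}
The standard learner predicts with any member of $F$ that fits the labels seen so far. Its mistakes occur at distinct inputs, so after $M$ mistakes only the hidden function fits.

The adversary presents each block $\lfloor\eps K\rfloor$ times and always says \textit{no}. Let $B_i$ be the set of tuples that the learner never guessed on block $i$. Then $B_1\times\dots\times B_L$ is a box, and any member of $F$ in it is consistent with every answer.
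\end{proof}

Next we show that one family can have both properties.

\begin{lem}\label{lem:code}
For large $k$, there is a family $F$ that meets every box and has no two clashing members.
\end{lem}

\begin{proof}
Draw $N=\lceil(k/(12r\ell))^M\rceil$ functions $X\to Y$ independently and uniformly. Let $F$ consist of the draws that clash with no earlier draw.

Fix a box $B$. Since $1-\eps\ge e^{-\eps/(1-\eps)}$, a draw lands in $B$ with probability at least
\[
(1-\eps)^L\ge k^{-(1-\eps)d}=:\delta.
\]
Given that it lands in $B$, its $L$ tuples are independent, and each is uniform on a set of size at least $K/2$. It therefore takes prescribed values at $m\ge1$ given inputs of one block with probability at most $2k^{-m}\le(2/k)^m$. By a union bound over the $M$-element subsets of $X$, it clashes with any fixed function with probability at most
\[
\binom{rL}{M}\left(\frac2k\right)^M\le\left(\frac{2erL}{Mk}\right)^M\le\left(\frac{6r\ell}{k}\right)^M.
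\]
There are at most $N-1$ earlier draws, and $(N-1)(6r\ell/k)^M\le\frac12$. So, whatever the earlier draws were, each draw lands in $B$ and is kept with probability at least $\delta/2$. Hence $F$ misses $B$ with probability at most $e^{-\delta N/2}$.

There are at most $2^{KL}$ boxes, so a second union bound finishes the proof if $\delta N\ge2KL$. Using $M\le(r+1)d$ and $2L\le(2\ell)^d$, we get
\[
\frac{\delta N}{2KL}\ge\frac{k^{\eps d}}{2L(12r\ell)^M}\ge\left(\frac{k^\eps}{(12r\ell)^{r+2}}\right)^d.
\]
This is at least $1$ for large $k$, because $\ell\le\eps^{-1}\ln k$.
\end{proof}

The lower bound follows, and with it \eqref{eq:old}.

\begin{thm}\label{thm:lower}
Fix $r\ge1$. For all sufficiently large $k$ and all $M>r$, there is a family $F$ with $k$ labels such that $\std(F)=M$ and
\[
\weak(\cart_r(F))\ge(1-o(1))(M-r)k^r\ln k,
\]
where the $o(1)$ tends to zero as $k\to\infty$, uniformly in $M$.
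\end{thm}

\begin{proof}
For large $k$, the two lemmas give a family with $\std(F)\le M$ and
\[
\weak(\cart_r(F))\ge d\ell\lfloor\eps K\rfloor\ge(1-2\eps)\,dK\ln k,
\]
since $\ell\lfloor\eps K\rfloor/(K\ln k)\to(1-\eps)^2$. Here $\eps$ can be taken arbitrarily small.

To make $\std(F)$ exactly $M$, add functions to $F$ one at a time, which preserves the lower bound. Each addition raises $\std(F)$ by at most one, as the learner can follow the new function until it errs and then use the old strategy. The family of all functions $X\to Y$ forces $|X|=rd\ell\ge M$ mistakes, so the value $M$ is reached along the way.
\end{proof}

\section{An upper bound on $\amb(F)$}\label{sec:upper}

In this section, we show that Theorem~\ref{thm:lower} is sharp. The voting and splitting rules are those of Geneson and Tang \cite{GT}, and we phrase them in terms of weighted subfamilies as Daniely and Helbertal \cite{DH} do. The gain from $M$ to $M-r$ comes from counting the last $k^r$ units of weight separately, a step that appears in \cite{GT} for $r=1$ and $M=2$.

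\begin{thm}\label{thm:upper}
Let $F$ have $k$ labels and $\std(F)=M<\infty$. Let $c\ge2$ be an integer, and put $K=k^r$ and $\lambda=cr(k-1)$. Then
\begin{equation}\label{eq:upper1}
\amb(F)\le\frac{c}{c-1}\,KM\ln\lambda.
\end{equation}
If $M\ge r$, then also
\begin{equation}\label{eq:upper2}
\amb(F)\le K+\frac{c}{c-1}\,K\ln\frac{\lambda^M}{K}.
\end{equation}
\end{thm}

\begin{proof}
Give each nonempty $G\subseteq F$ the weight $\lambda^{\std(G)}$. The \emph{vote} of $G$ on an input $x$ is the guess that a fixed optimal standard learner for $G$ makes when its first input is $x$. For any other label $y$, the subfamily $G_{x,y}=\{g\in G:g(x)=y\}$ is empty or satisfies $\std(G_{x,y})\le\std(G)-1$, because that learner has already made one mistake when it is told $y$.

Our learner keeps a list of nonempty subfamilies, starting with $F$ alone. In each round, every entry votes on $x_1$, and the learner guesses a label $y_1$ of greatest total weight. The entries that voted for $y_1$ then vote on $x_2$ to choose $y_2$, and so on. The entries that voted for all of $y_1,\dots,y_r$ carry at least a $1/K$ fraction of the weight of the list.

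After a \textit{yes}, the list is unchanged. After a \textit{no}, each of these entries $G$ is replaced with the nonempty subfamilies $G_{x_i,y}$ for $1\le i\le r$ and $y\ne y_i$. The hidden function still lies in some entry. There are at most $r(k-1)$ replacements for $G$, so together they have at most $1/c$ of its weight.

The total weight is thus a positive integer that starts at $\lambda^M$, and each mistake multiplies it by at most $1-\frac{c-1}{cK}\le e^{-(c-1)/(cK)}$. This proves \eqref{eq:upper1}. If $M\ge r$, then $\lambda^M\ge K$, and the weight is at most $K$ after $\lceil\frac{c}{c-1}K\ln(\lambda^M/K)\rceil$ mistakes. Each further mistake lowers it by at least one, so at most $K-1$ more can occur. This proves \eqref{eq:upper2}.
\end{proof}

\begin{remark}
With $c=\lceil\ln k\rceil$ and $k\to\infty$, inequality \eqref{eq:upper1} gives the bound $(1+o(1))Mk^r\ln k$ of \cite{GT}, and hence the upper bounds in \cite[Theorems 15 and 17]{FGLS}. With $c=k=2$, it gives the bound $2^{r+1}M\ln(2r)$ of \cite{AL}.
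\end{remark}

Together, the two bounds determine the price of bandit feedback in both $r$-input models.

\begin{thm}\label{thm:sharp}
Fix $r\ge1$, and let $M>r$. Over the families $F$ with $k$ labels and $\std(F)=M$, the maximum values of $\weak(\cart_r(F))$ and $\amb(F)$ are both
\[
(1\pm o(1))(M-r)k^r\ln k
\]
as $k\to\infty$, uniformly in $M$.
\end{thm}

\begin{proof}
Take $c=\lceil\ln k\rceil$ in \eqref{eq:upper2}. Since $M\le(r+1)(M-r)$,
\[
\ln(\lambda^M/K)\le(M-r)\ln k+M\ln(cr)=(1+o(1))(M-r)\ln k.
\]
The result now follows from \eqref{eq:chain} and Theorem~\ref{thm:lower}.
\end{proof}

\section{Comparing $\amb(F)$ to $\weak(\cart_r(F))$}\label{sec:gap}

In \cite[Theorem 9]{FGLS}, the gap $2^{r(1\pm o(1))}$ is deduced from asymptotic bounds for large families of non-decreasing functions, together with the two-label bound of Auer and Long. In this section, we use their observation that simultaneous inputs may have few possible answers, but we apply it to a family of only $k^r$ functions. Each round then eliminates at most one function, and the adversary's strategy needs no estimates. Their theorem is the case $k=2$ below.

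\begin{thm}\label{thm:gap}
Over the families $F$ with $k$ labels and $0<\std(F)<\infty$,
\[
\frac{k^r-1}{r^2k\ln k}\le\sup_F\frac{\amb(F)}{\weak(\cart_r(F))}\le2k^r\ln(2rk).
\]
In particular, for fixed $k$ the supremum is $k^{r(1\pm o(1))}$ as $r\to\infty$.
\end{thm}

\begin{proof}
The upper bound follows from \eqref{eq:chain} and from \eqref{eq:upper1} with $c=2$.

For the lower bound, let $X$ be the set of words over $Y$ of length less than $r$, including the empty word. For $a\in Y^r$, let $f_a(u)$ be the letter that follows $u$ in $a$ if $u$ is a prefix of $a$, and let it be $0$ otherwise. Put $F=\{f_a:a\in Y^r\}$.

In the delayed model, the adversary always presents the word formed by the learner's earlier guesses in the current round. The $r$ guesses are all right for $f_a$ only if they spell $a$. The adversary can therefore say \textit{no} in $k^r-1$ rounds.

Now suppose that $r$ inputs are given together. Unless all their labels are $0$, let $u$ be a longest one whose label $y$ is nonzero. Then $a$ begins with $uy$, which determines the labels of the inputs no longer than $u$, while the longer inputs have label $0$. So at most $1+r(k-1)\le rk$ answers are possible. By guessing the most common answer among the consistent functions, the learner eliminates at least a $1/(rk)$ fraction of them with each mistake. Hence $\weak(\cart_r(F))\le rk\ln|F|=r^2k\ln k$.
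\end{proof}

\section{Future Work}\label{sec:future}

The family in Section~\ref{sec:lower} is random. It would be interesting to find a simple explicit family that attains the coefficient $M-r$ for every $M>r$, and to determine exactly when the linear functions do.

In Theorem~\ref{thm:sharp}, $r$ is fixed while $k$ grows. What is the second-order term, and how does the answer change when $r$ grows with $k$? Finally, the bounds in Theorem~\ref{thm:gap} leave a factor polynomial in $r$, and the question from \cite{FGLS} of sharpening such bounds is not settled here.

\begin{thebibliography}{99}

\bibitem{AL} P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning} 36 (1999), 147--181.

\bibitem{DH} A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. In \emph{Conference on Learning Theory} (2013), 93--104.

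\bibitem{FGLS} R. Feng, J. Geneson, A. Lee, and E. Slettnes. Sharp bounds on the price of bandit feedback for several models of mistake-bounded online learning. \emph{Theoretical Computer Science} (2023). Theorem numbers refer to arXiv:2209.01366.

\bibitem{Geneson} J. Geneson. A note on the price of bandit feedback for mistake-bounded online learning. \emph{Theoretical Computer Science} 874 (2021), 42--45.

\bibitem{GLT} J. Geneson, M. Li, and L. Tang. Mistake-bounded online learning with operation caps. arXiv:2509.03892 (2025).

\bibitem{GT} J. Geneson and L. Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794 (2024).

\bibitem{Gilbert} E. N. Gilbert. A comparison of signalling alphabets. \emph{Bell System Technical Journal} 31 (1952), 504--522.

\bibitem{LLSZ} N. Linial, M. Luby, M. Saks, and D. Zuckerman. Efficient construction of a small hitting set for combinatorial rectangles in high dimension. \emph{Combinatorica} 17 (1997), 215--234.

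\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2 (1988), 285--318.

\bibitem{Long} P. M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. \emph{Theoretical Computer Science} 808 (2020), 159--163.

\end{thebibliography}

\end{document}
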